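\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\allowdisplaybreaks
\begin{document}

\title{Optimal Coordination With Limited Averaging for Noise-Free Large Scale Systems With Imposed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise-free linear subsystems with quadratic costs must obey a hard constraint on their average, and may exchange only a prescribed sequence of real-valued averages. This paper finds the exact worst-case price of that restriction. Protocols may be nonlinear and interactive, provided that their encoders are continuous. Firstly, we treat non-identical subsystems with arbitrary delivery times, under a redundancy condition which holds when each model occurs often enough. The least ratio of the coordination cost to its centralized optimum is given by an explicit eigenvalue, and a linear protocol attains it. Secondly, we obtain such a formula for the total cost of identical subsystems which outnumber their state dimension, share one schedule and have a positive definite local optimal cost. Both results extend to the infinite horizon under local stabilizability and detectability and a necessary and sufficient stabilization condition. Finally, we construct $v$ subsystems of order $v-1$ for which one average per step is nearly optimal, while every constant diagonal-plus-low-rank gain of fixed rank multiplies the coordination cost by a factor of order at least $v$.
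\end{abstract}

\section{Introduction}

A large scale system can rarely afford to pass every local state to every local controller. It can often afford to add one number from each subsystem and to broadcast the sum. The designer must then decide which averages to form and in which order, and needs to know what is lost when they are few or late. These questions are not convex. Moreover, when controllers have different information, nonlinear laws can beat linear ones even for linear dynamics and quadratic costs \cite{wit}.

Averaging was put forward as a control structure by Madjidian and Mirkin \cite{mm}, who were motivated by wind farms. For identical subsystems with a constraint on their average, they proved that the optimal gain is block diagonal plus block rank one. They also suggested imposing this structure on problems in which it does not arise by itself. Linear $H^2$ coordination of identical subsystems with limited information exchange was solved in \cite{mmr}. Qi, Zhang and Ju \cite{qzj} treated the discrete-time problem, expressed its coordination cost through two matrix equations, and gave the stabilization condition. All these solutions rest on the symmetry between the subsystems.

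Rank has also been used to measure communication for a general plant, both for constant gains \cite{cho} and for controllers with memory \cite{anlo,abo}. The last two papers, which allow process noise, reduce the design to rank minimization and then apply convex heuristics. Bounds in terms of bits are given in \cite{kh,mkh}. To our knowledge, the best performance obtainable from a given number of freely designed averages has not been determined, even for the model of \cite{qzj}.

We determine it for noise-free systems, in the worst case over the initial states, among all protocols with continuous encoders. The results go beyond \cite{mm,mmr,qzj} in four respects. 1) The subsystems and their delays may differ. Under a redundancy condition, we characterize the achievable bounds on the coordination cost that are quadratic in the uncorrected violation of the constraint. The optimal ratio to the centralized coordination cost follows in closed form, and no nonlinear protocol improves on a linear one (Theorem \ref{th1}, Corollary \ref{cor1}). 2) For identical subsystems which outnumber their state dimension, share a schedule and have a positive definite local optimal cost, we find the optimal ratio of total costs (Theorem \ref{th2}). 3) We give the stabilization condition for non-identical stabilizable and detectable subsystems, and carry both results to the infinite horizon (Theorems \ref{th3} and \ref{th4}). 4) We show that constant low-rank gains can be worse than the optimal protocol by an unbounded factor (Theorem \ref{th5}).

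The protocols come from a backward Gram--Schmidt process for a chain of indefinite forms. The fact that nested rank conditions can be met simultaneously is familiar from time-varying Hankel-norm approximation \cite{dv}. Lemma \ref{lem2} is a statement of that kind, adapted to hard constraints and proved directly. The lower bounds join two known tools. One is the Borsuk--Ulam theorem \cite{mat}, used for continuous encoders in \cite{dhm} and for sums of features in \cite{wag}. The other is the cut-and-paste argument of communication complexity \cite{mr,kn}. The observation that a hard constraint can prevent a subsystem from using its private information is due to \cite{mmr}.

Section II solves the finite horizon problem, and Section III deals with stabilization and the infinite horizon. Section IV contains two examples, and Section V concludes.

\textbf{Notations:} The superscripts $'$, $H$ and $\dagger$ stand for the transpose, the conjugate transpose and the Moore--Penrose inverse. For a matrix $M$ with real spectrum, $\lambda_l(M)$ is its $l$-th largest eigenvalue, and is zero if $l$ exceeds the size of $M$. The Euclidean or $\ell^2$ norm is $\|\cdot\|$. The symmetric bilinear form of a quadratic form $f$ is written $f(\cdot,\cdot)$.

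\section{Optimal Coordination of Finite Horizon Case}
\subsection{Problem Formulation}

The system consists of $v\geq2$ subsystems
\begin{align}\label{sys}
x_{k+1}^i=A_ix_k^i+B_iu_k^i,\quad i=1,\cdots,v,
\end{align}
with $x_k^i\in\mathbb{R}^n$ and $u_k^i\in\mathbb{R}^m$. We write $x_k\in\mathbb{R}^{vn}$ and $u_k\in\mathbb{R}^{vm}$ for the stacked vectors. Given nonzero weights $\mu_i$ and gains $\bar F_k$, the imposed constraint is
\begin{align}\label{con}
\bar u_k=\bar F_k\bar x_k,\quad
\bar x_k=\sum_{i=1}^v\mu_ix_k^i,\quad \bar u_k=\sum_{i=1}^v\mu_iu_k^i,
\end{align}
for $k=0,\cdots,N$. The cost function is
\begin{align}\label{cost}
J_N&=\sum_{i=1}^v\sum_{k=0}^N[(x_k^i)'Q_ix_k^i+(u_k^i)'R_iu_k^i]\notag\\
&\quad+\sum_{i=1}^v(x_{N+1}^i)'P_{N+1}^ix_{N+1}^i .
\end{align}

\begin{assumption}\label{as1}
$Q_i\geq0$, $R_i>0$ and $P_{N+1}^i\geq0$ for all $i$.
\end{assumption}

The subsystems communicate through a sequence of scalar averages $\xi_1,\xi_2,\cdots$, which are delivered in this order.

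\begin{definition}\label{def1}
A \emph{schedule} is a family of integers $s_k^i\geq0$, nondecreasing in $k$. Here $s_k^i$ is the number of averages that subsystem $i$ has received when it chooses $u_k^i$. A \emph{protocol} is given by
\begin{align}
\xi_j&=\sum_{i=1}^v\psi_j^i(x_0^i,\xi_1,\cdots,\xi_{j-1}),\label{enc}\\
u_k^i&=\phi_k^i(x_0^i,\xi_1,\cdots,\xi_{s_k^i}),\label{dec}
\end{align}
where the encoders $\psi_j^i$ are real-valued and continuous, and the maps $\phi_k^i$ are arbitrary. It is \emph{admissible} if \eqref{con} holds for every $x_0$, and \emph{linear} if all the maps are linear.
\end{definition}

\begin{remark}
The history of a subsystem is determined by its initial state and the averages it has received. Hence Definition \ref{def1} covers all continuous local feedback laws and encoders with memory. Sending $r$ averages per step, with delay $\tau_i$ to subsystem $i$, gives $s_k^i=r\max\{k+1-\tau_i,0\}$. A gain that is block diagonal plus rank $r$ is a special case with $\tau_i=0$. Some regularity of the encoders is indispensable: $\mathbb{R}^{vn}$ and $\mathbb{R}$ are isomorphic as additive groups, so one unrestricted average could carry all of $x_0$.
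\end{remark}

Without the constraint, subsystem $i$ would use the gain $K_k^i$ defined by
\begin{align}
\Upsilon_k^i&=R_i+B_i'P_{k+1}^iB_i,\notag\\
K_k^i&=-(\Upsilon_k^i)^{-1}B_i'P_{k+1}^iA_i,\label{ric}\\
P_k^i&=Q_i+A_i'P_{k+1}^iA_i-(K_k^i)'\Upsilon_k^iK_k^i.\notag
\end{align}
We call $w_k^i=(\Upsilon_k^i)^{1/2}(u_k^i-K_k^ix_k^i)$ the \emph{correction}, and stack all corrections in a vector $w$. Under a protocol, $w_k^i$ is a function of the arguments in \eqref{dec}. Put $\Phi_{k,l}^i=(A_i+B_iK_{k-1}^i)\cdots(A_i+B_iK_l^i)$, with $\Phi_{l,l}^i=I$.

\begin{lemma}\label{lem1}
Under Assumption \ref{as1}, every trajectory of \eqref{sys} satisfies
\begin{align}\label{sq}
J_N=\sum_{i=1}^v(x_0^i)'P_0^ix_0^i+\|w\|^2 .
\end{align}
The constraint \eqref{con} is equivalent to $y+\mathcal{G}w=0$, where
\begin{align}\label{yg}
y=\mathcal{O}x_0=\sum_i\mathcal{O}_ix_0^i,\quad
\mathcal{G}w=\sum_{i,l}\mathcal{G}_{il}w_l^i
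\end{align}
lie in $\mathbb{R}^{m(N+1)}$. Block $k$ of $\mathcal{O}_i$ is $\mu_i(K_k^i-\bar F_k)\Phi_{k,0}^i$. Block $k$ of $\mathcal{G}_{il}$ is zero for $k<l$, is $\mu_i(\Upsilon_l^i)^{-1/2}$ for $k=l$, and is $\mu_i(K_k^i-\bar F_k)\Phi_{k,l+1}^iB_i(\Upsilon_l^i)^{-1/2}$ for $k>l$.
\end{lemma}

\begin{proof}
By \eqref{ric}, the stage cost of subsystem $i$ equals
$$(x_k^i)'P_k^ix_k^i-(x_{k+1}^i)'P_{k+1}^ix_{k+1}^i+\|w_k^i\|^2,$$
and summation gives \eqref{sq}. Substituting $u_k^i=K_k^ix_k^i+(\Upsilon_k^i)^{-1/2}w_k^i$ into \eqref{sys} shows that block $k$ of $y+\mathcal{G}w$ is $\bar u_k-\bar F_k\bar x_k$.
\end{proof}

We call $\|w\|^2$ the \emph{coordination cost}. The \emph{imbalance} $y$ is the violation of \eqref{con} that would occur without corrections. It ranges over $\mathcal{Y}=\range\mathcal{O}$. We put $p=\dim\mathcal{Y}$ and leave aside the trivial case $p=0$. The triangular structure makes $\mathcal{G}$ onto, so the centralized coordination cost
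$$V^*(y)=\min\{\|w\|^2:\ y+\mathcal{G}w=0\}$$
is a positive definite form on $\mathcal{Y}$. For identical subsystems it is the coordination term of \cite{qzj}. The centralized optimum of \eqref{cost} is $J_N^*=\sum_i(x_0^i)'P_0^ix_0^i+V^*(y)$.

A protocol \emph{guarantees} a quadratic form $W$ on $\mathcal{Y}$ if it is admissible and $\|w\|^2\leq W(y)$ for every $x_0$. The \emph{coordination ratio} of an admissible protocol is the least $\gamma$ for which it guarantees $\gamma V^*$. Its \emph{total ratio} is the least $\gamma$ such that $J_N\leq\gamma J_N^*$ for every $x_0$. Either ratio may be infinite.

\begin{problem}\label{pr1}
For a given schedule, find all forms $W$ that can be guaranteed, the least coordination ratio, and a protocol attaining it. For identical subsystems, find also the least total ratio.
\end{problem}

\subsection{Solution to Problem \ref{pr1}}

We prepare two lemmas. The first one is stated abstractly, because it will be applied to different spaces.

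Let $\mathcal{Y}$ be any real vector space of dimension $p$, let $\mathcal{H}$ be a real Hilbert space, and let $\mathcal{M}_0\supseteq\cdots\supseteq\mathcal{M}_{p-1}$ be closed subspaces of $\mathcal{Y}\times\mathcal{H}$. Define
\begin{align}\label{vj}
V_j(y)=\min\{\|w\|^2:\ (y,w)\in\mathcal{M}_j\},
\end{align}
with $\min\emptyset=+\infty$, and let $\mathcal{N}_j$ be the subspace on which $V_j$ is finite. For $y\in\mathcal{N}_j$, the minimizer $\Lambda_jy$ is the unique feasible point orthogonal to $\{w:(0,w)\in\mathcal{M}_j\}$. Thus $\Lambda_j$ is linear and $V_j$ is a quadratic form on $\mathcal{N}_j$. For a quadratic form $W$ on $\mathcal{Y}$, let $d_j(W)$ be the largest dimension of a subspace of $\mathcal{Y}$ whose nonzero vectors all satisfy $V_j(y)>W(y)$.

\begin{lemma}\label{lem2}
The number $d_j(W)$ equals $p-\dim\mathcal{N}_j$ plus the number of negative eigenvalues of $W-V_j$ on $\mathcal{N}_j$. If $d_j(W)\leq j$ for $j=0,\cdots,p-1$, then there are a basis $b_1,\cdots,b_p$ of $\mathcal{Y}$ and vectors $\omega_j\in\mathcal{H}$ such that $(b_j,\omega_j)\in\mathcal{M}_{j-1}$ and
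\begin{align}\label{key}
\Big\|\sum_{j=1}^p\xi_j\omega_j\Big\|^2\leq W\Big(\sum_{j=1}^p\xi_jb_j\Big)\quad\text{for all }\xi\in\mathbb{R}^p .
\end{align}
\end{lemma}

\begin{proof}
Put $f_j=W-V_j$ on $\mathcal{N}_j$. Write $\mathcal{N}_j=\mathcal{T}_j\oplus\mathcal{T}_j^-$, where $f_j$ is nonnegative on $\mathcal{T}_j$ and negative definite on $\mathcal{T}_j^-$. A subspace on whose nonzero vectors $V_j>W$ meets $\mathcal{T}_j$ only at zero. The sum of $\mathcal{T}_j^-$ and a complement of $\mathcal{N}_j$ is such a subspace. Hence $d_j(W)=p-\dim\mathcal{T}_j$, which proves the first assertion.

Now assume that $\dim\mathcal{T}_j\geq p-j$ for all $j$. We choose $b_{j+1}$ for $j=p-1,\cdots,0$. At step $j$, suppose that $\mathcal{S}=\mathrm{span}\{b_{j+2},\cdots,b_p\}$ has dimension $p-j-1$, lies in $\mathcal{N}_j$, and satisfies $f_j\geq0$ on $\mathcal{S}$. This is true at the first step, where $\mathcal{S}=\{0\}$. Let
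$$\mathcal{R}=\{b\in\mathcal{T}_j:\ f_j(b,z)=0\text{ for all }z\in\mathcal{S}\}.$$

We claim that $\mathcal{R}\not\subseteq\mathcal{S}$. Otherwise $f_j$ vanishes on $\mathcal{R}$. The Cauchy--Schwarz inequality on $\mathcal{T}_j$ then shows that all of $\mathcal{T}_j$ is $f_j$-orthogonal to $\mathcal{R}$. So orthogonality to $\mathcal{S}$ imposes at most $\dim\mathcal{S}-\dim\mathcal{R}$ conditions on $\mathcal{T}_j$, and
$$\dim\mathcal{R}\geq\dim\mathcal{T}_j-\dim\mathcal{S}+\dim\mathcal{R}>\dim\mathcal{R},$$
which is absurd.

Take $b_{j+1}\in\mathcal{R}\setminus\mathcal{S}$. Then $f_j\geq0$ on $\mathcal{S}+\mathbb{R}b_{j+1}\subseteq\mathcal{N}_j$. For $j\geq1$ we have $\mathcal{N}_j\subseteq\mathcal{N}_{j-1}$ and $f_{j-1}\geq f_j$ on $\mathcal{N}_j$, so the induction continues. It produces a basis with $b_j\in\mathcal{N}_{j-1}$ and
\begin{align}\label{orth}
f_{j-1}(b_j)\geq0,\qquad f_{j-1}(b_j,b_l)=0\quad(l>j).
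\end{align}

Set $\omega_j=\Lambda_{j-1}b_j$. For $l>j$, the pair $(0,\omega_l-\Lambda_{j-1}b_l)$ belongs to $\mathcal{M}_{j-1}$, so its second entry is orthogonal to $\omega_j$. Together with \eqref{orth}, this gives
$$\langle\omega_j,\omega_l\rangle=V_{j-1}(b_j,b_l)=W(b_j,b_l).$$
All cross terms on the two sides of \eqref{key} therefore agree. The right side minus the left side is $\sum_j\xi_j^2f_{j-1}(b_j)\geq0$.
\end{proof}

The second lemma produces initial states that a protocol cannot tell apart. It relies on the Borsuk--Ulam theorem \cite{mat}: a continuous map from the unit sphere of $\mathbb{R}^{d+1}$ to $\mathbb{R}^d$ takes the same value at some pair of opposite points.

\begin{lemma}\label{lem3}
Fix a protocol, an integer $j\geq0$ and disjoint groups of subsystems $S_1,\cdots,S_{j+2}$. Let $\mathcal{Z}\subseteq\mathbb{R}^{vn}$ be a subspace of dimension $(j+1)^2$ whose vectors vanish outside these groups. Then there is a nonzero $x_0\in\mathcal{Z}$ such that $\xi_1,\cdots,\xi_j$ remain unchanged when the sign of $x_0$ is reversed on any collection of the groups.
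\end{lemma}

\begin{proof}
Run the protocol from a point of $\mathcal{Z}$, and record the total contribution of each group to each of the first $j$ sums \eqref{enc}. The record is a continuous function of the point and has $j(j+2)=(j+1)^2-1$ entries. Hence some unit vectors $x_0$ and $-x_0$ in $\mathcal{Z}$ have the same record.

Let $1\leq c\leq j$, and suppose that $\xi_1,\cdots,\xi_{c-1}$ are the same for all sign patterns. The contribution of a group to $\xi_c$ then depends only on its own sign. It is the value recorded for $x_0$ or for $-x_0$, and these coincide. The remaining subsystems start from zero, so their contributions do not vary either. Thus $\xi_c$ is the same for all patterns, and the lemma follows by induction.
\end{proof}

We return to $\mathcal{Y}=\range\mathcal{O}$, let $\mathcal{H}$ be the space of corrections, and choose
\begin{align}\label{mj}
\mathcal{M}_j=\{(y,w):\ y+\mathcal{G}w=0,\ w_k^i=0\text{ if }s_k^i\leq j\}.
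\end{align}
Thus $V_j(y)$ is the least cost of cancelling $y$ by those corrections that have access to $\xi_{j+1}$.

\begin{assumption}\label{as2}
There are $p+1$ disjoint groups of subsystems such that $\sum_{i\in S}\range\mathcal{O}_i=\mathcal{Y}$ for each of these groups $S$.
\end{assumption}

\begin{remark}\label{rem2}
The range of $\mathcal{O}_i$ depends on the model and cost of subsystem $i$, but not on its weight or schedule. If there are $q$ different types, then $p\leq\min\{qn,m(N+1)\}$, and Assumption \ref{as2} holds when every type has more members than this bound. Repetition is not necessary. For example, let $n=m=1$, let the gains $K^i\neq\bar F$ be constant in time, and let the poles $A_i+B_iK^i$ be distinct. The $\mathcal{O}_i$ are then nonzero multiples of Vandermonde columns, and $v\geq(N+1)(N+2)$ suffices.
\end{remark}

We can now state the main result.

\begin{theorem}\label{th1}
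Let Assumption \ref{as1} hold, fix a schedule, and let $W$ be a quadratic form on $\mathcal{Y}$. Consider the assertions:

1) Some protocol guarantees $W$;

2) $d_j(W)\leq j$ for $j=0,\cdots,p-1$;

3) $W$ is guaranteed by a linear protocol of the form
\begin{align}\label{opt}
\xi_j=\sum_{i=1}^vc_j'\mathcal{O}_ix_0^i,\quad
u_k^i=K_k^ix_k^i+\sum_{j\leq\min\{s_k^i,p\}}L_{kj}^i\xi_j .
\end{align}

Then 2) and 3) are equivalent and imply 1). Under Assumption \ref{as2}, all three are equivalent.
\end{theorem}

\begin{proof}
`2) $\Rightarrow$ 3)': Take $b_j$ and $\omega_j$ from Lemma \ref{lem2}. Let $c_1,\cdots,c_p$ be the dual basis, so that $y=\sum_j\xi_jb_j$, and put $L_{kj}^i=(\Upsilon_k^i)^{-1/2}(\omega_j)_k^i$. Since $(b_j,\omega_j)\in\mathcal{M}_{j-1}$, the block $(\omega_j)_k^i$ vanishes for $j>s_k^i$. Hence \eqref{opt} generates $w=\sum_j\xi_j\omega_j$. This satisfies $y+\mathcal{G}w=0$, and $\|w\|^2\leq W(y)$ by \eqref{key}.

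`3) $\Rightarrow$ 2)': On the subspace $c_1'y=\cdots=c_j'y=0$, the protocol yields $(y,w)\in\mathcal{M}_j$, so $V_j\leq W$ there. This subspace has codimension at most $j$ in $\mathcal{Y}$, and therefore $d_j(W)\leq j$.

`3) $\Rightarrow$ 1)' is immediate.

`1) $\Rightarrow$ 2)': Let a protocol guarantee $W$, and suppose that $d_j(W)>j$ for some $j<p$. Choose a subspace $\mathcal{U}\subseteq\mathcal{Y}$ of dimension $j+1$ with
\begin{align}\label{bad}
V_j(z)>W(z)\quad\text{for all nonzero }z\in\mathcal{U}.
\end{align}
Take $j+2$ groups $S_l$ from Assumption \ref{as2}. For each of them there is a linear map $E_l:\mathcal{U}\to\mathbb{R}^{vn}$ whose values vanish outside $S_l$ and which satisfies $\mathcal{O}E_lz=z$. The space
$$\mathcal{Z}=\Big\{\sum_{l=1}^{j+2}E_lz_l:\ z_l\in\mathcal{U},\ \sum_{l=1}^{j+2}z_l=0\Big\}$$
has dimension $(j+1)^2$. Let $x_0=\sum_lE_lz_l$ be the vector given by Lemma \ref{lem3}. Both $x_0$ and $-x_0$ have zero imbalance, so the guarantee forces $w=0$ in both runs.

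Choose $l$ with $z_l\neq0$, and start a third run from $x_0-2E_lz_l$. This reverses the sign on $S_l$, so $\xi_1,\cdots,\xi_j$ are unchanged. Every subsystem now has the same initial state and the same first $j$ averages as in one of the two earlier runs. Consequently $w_k^i=0$ whenever $s_k^i\leq j$. The imbalance of the third run is $-2z_l$, and admissibility gives $(-2z_l,w)\in\mathcal{M}_j$. Hence
$$V_j(-2z_l)\leq\|w\|^2\leq W(-2z_l),$$
contrary to \eqref{bad}.
\end{proof}

To evaluate the optimal ratio, introduce the Gramians
\begin{align}\label{gram}
\Omega=\sum_{i,k}\mathcal{G}_{ik}\mathcal{G}_{ik}',\qquad
\Omega_j=\sum_{i,k:\ s_k^i>j}\mathcal{G}_{ik}\mathcal{G}_{ik}' .
\end{align}
Let $T$ be the orthogonal projector onto $\mathcal{Y}^\perp$, put
$$\hat\Omega_j=\Omega_j-\Omega_jT(T\Omega_jT)^\dagger T\Omega_j,$$
and define $\hat\Omega$ from $\Omega$ in the same way. If $\mathcal{O}$ is onto, the hats can be dropped.

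\begin{corollary}\label{cor1}
Under Assumptions \ref{as1} and \ref{as2}, the least coordination ratio $\gamma^*$ over all admissible protocols is given by
\begin{align}\label{formula}
\frac{1}{\gamma^*}=\min_{0\leq j<p}\lambda_{p-j}(\hat\Omega^\dagger\hat\Omega_j).
\end{align}
If $\gamma^*$ is finite, a linear protocol \eqref{opt} attains it.
\end{corollary}

\begin{proof}
A correction that cancels some $y\in\mathcal{Y}$ satisfies $T\mathcal{G}w=0$. Let $G_j$ consist of the blocks $\mathcal{G}_{ik}$ with $s_k^i>j$. The orthogonal projector onto $\ker TG_j$ is $I-G_j'T(T\Omega_jT)^\dagger TG_j$, so $\hat\Omega_j$ is the Gramian of $G_j$ restricted to this kernel. Hence $V_j(y)=y'\hat\Omega_j^\dagger y$ on $\range\hat\Omega_j\subseteq\mathcal{Y}$, and $V_j=\infty$ on the rest of $\mathcal{Y}$. Likewise $V^*(y)=y'\hat\Omega^\dagger y$ and $\range\hat\Omega=\mathcal{Y}$.

Simultaneous diagonalization gives coordinates $\eta_1,\cdots,\eta_p$ on $\mathcal{Y}$ in which $V^*=\sum_l\eta_l^2$ and $V_j=\sum_l\eta_l^2/\alpha_l$. Here $\alpha_l=\lambda_l(\hat\Omega^\dagger\hat\Omega_j)$, and $0/0$ is read as zero. Thus $d_j(\gamma V^*)$ counts the indices $l\leq p$ with $\alpha_l<1/\gamma$. It is at most $j$ exactly when $\alpha_{p-j}\geq1/\gamma$. Now apply Theorem \ref{th1}.
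\end{proof}

\begin{remark}
The matrices \eqref{gram} and the matrix $\sum_i\mathcal{O}_i\mathcal{O}_i'$, whose range is $\mathcal{Y}$, are sums of local terms of size $m(N+1)$. Once they are formed, the computation of $\gamma^*$ and of the basis $b_j$ does not depend on $v$. Each subsystem then obtains its gains from
$$L_{kj}^i=-(\Upsilon_k^i)^{-1/2}\mathcal{G}_{ik}'\Omega_{j-1}^\dagger b_j .$$
\end{remark}

\begin{remark}
The condition $d_j(W)\leq j$ involves the delivery times of $\xi_{j+1}$ only. When all subsystems share a schedule, each average therefore has a deadline of its own, and one protocol meets all the deadlines. An early delivery of one average cannot compensate for a missed deadline of another.
\end{remark}

We next consider the total cost of identical subsystems, and drop the index $i$ from their data. Here the local loop in \eqref{opt} need not be the right one. For instance, the law $u_k^i=\bar F_kx_k^i$ is admissible with no communication at all. Define
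\begin{align}\label{theta}
\Theta_t=\sum_{k=0}^t\Psi_k'(\bar F_k-K_k)'\Upsilon_k(\bar F_k-K_k)\Psi_k,
\end{align}
where $\Psi_0=I$ and $\Psi_{k+1}=(A+B\bar F_k)\Psi_k$. By \eqref{sq}, a single subsystem that starts from $z$ and obeys $u_k=\bar F_kx_k$ for $k\leq t$ has least cost $z'(P_0+\Theta_t)z$.

\begin{theorem}\label{th2}
Let Assumption \ref{as1} hold. Suppose that the subsystems have identical models and costs, $P_0>0$, $v\geq n+1$, and $s_k^i=s_k$ for all $i$. For any nonzero weights, the least total ratio over all admissible protocols is $1+\varepsilon^*$, where
\begin{align}\label{eps}
\varepsilon^*=\max_{0\leq t\leq N}\lambda_{s_t+1}(P_0^{-1}\Theta_t).
\end{align}
With $\sigma=\sum_i\mu_i^2$, it is attained by a linear protocol of the form $\xi_j=c_j'\bar x_0$,
\begin{align}\label{opt2}
u_k^i=\bar F_kx_k^i+\sum_{j\leq\min\{s_k,n\}}a_{kj}\Big(c_j'x_0^i-\frac{\mu_i}{\sigma}\xi_j\Big).
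\end{align}
\end{theorem}

\begin{proof}
Put $\tilde x_k^i=x_k^i-\mu_i\bar x_k/\sigma$ and $\tilde u_k^i=u_k^i-\mu_i\bar u_k/\sigma$. These are trajectories of the common model, and their weighted sums vanish. If $C$ denotes the cost of one trajectory, it follows that
\begin{align}\label{split}
J_N=\sum_iC(\tilde x^i,\tilde u^i)+\frac{1}{\sigma}C(\bar x,\bar u).
\end{align}
The constraint fixes the last term and permits $\tilde u_k^i=K_k\tilde x_k^i$. Thus, as in \cite{mm,qzj},
\begin{align}\label{jstar}
J_N^*=\sum_i(\tilde x_0^i)'P_0\tilde x_0^i+\frac{1}{\sigma}\bar x_0'(P_0+\Theta_N)\bar x_0 .
\end{align}

Firstly, we construct the protocol. Apply Lemma \ref{lem2} to $\mathbb{R}^n$, with $W(z)=\varepsilon^*z'P_0z$ and with $\mathcal{H}$ the corrections of one subsystem. Let $\mathcal{M}_j$ consist of the pairs of initial state and correction whose trajectory obeys $u_k=\bar F_kx_k$ whenever $s_k\leq j$. If there is no such $k$, then $V_j=0$ and $d_j(W)=0$. Otherwise $V_j(z)=z'\Theta_tz$, where $t$ is the last such $k$, and \eqref{eps} gives $d_j(W)\leq s_t\leq j$.

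Let $b_j,\omega_j$ be the resulting vectors and $c_j$ the dual basis. Let $a_{kj}$ be the value of $u_k-\bar F_kx_k$ along the trajectory of $(b_j,\omega_j)$. It vanishes for $j>s_k$. The weighted sum over $i$ of each bracket in \eqref{opt2} is zero, so the protocol is admissible. Moreover,
$$\tilde u_k^i-\bar F_k\tilde x_k^i=\sum_{j=1}^na_{kj}c_j'\tilde x_0^i .$$
Hence $(\tilde x^i,\tilde u^i)$ has the correction $\sum_j(c_j'\tilde x_0^i)\omega_j$. By \eqref{sq} and \eqref{key}, its cost is at most $(1+\varepsilon^*)(\tilde x_0^i)'P_0\tilde x_0^i$. Now \eqref{split} and \eqref{jstar} give $J_N\leq(1+\varepsilon^*)J_N^*$.

Next, suppose that an admissible protocol has total ratio $\gamma<1+\varepsilon^*$. Since $\gamma\geq1$, there are a time $t$ with $j=s_t\leq n-1$ and a subspace $\mathcal{U}\subseteq\mathbb{R}^n$ of dimension $j+1$ such that
\begin{align}\label{bad2}
z'(P_0+\Theta_t)z>\gamma z'P_0z\quad\text{for all nonzero }z\in\mathcal{U}.
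\end{align}
Since $j+2\leq v$, we may take the groups $S_l=\{l\}$, $l\leq j+2$. Let $\mathcal{Z}$ consist of the states with $\bar x_0=0$, with $x_0^i\in\mathcal{U}$ for $i\leq j+2$, and with $x_0^i=0$ otherwise. Its dimension is $(j+1)^2$. Let $x_0$ be given by Lemma \ref{lem3}.

Fix $i$ and reverse the sign of $x_0^i$ alone. Up to time $t$, all other subsystems behave as in the run from $x_0$, while subsystem $i$ behaves as in the run from $-x_0$. The constraint holds before and after the reversal, and $\mu_i\neq0$. Therefore $u_k^i-\bar F_kx_k^i$ is the same in the runs from $x_0$ and $-x_0$, for all $k\leq t$ and all $i$.

Half the difference of these two runs is thus a trajectory from $x_0$ with $u_k^i=\bar F_kx_k^i$ for $k\leq t$. By convexity, its cost is at most the mean of their costs. Using $\bar x_0=0$ in \eqref{jstar}, we obtain
$$\sum_i(x_0^i)'(P_0+\Theta_t)x_0^i\leq\gamma\sum_i(x_0^i)'P_0x_0^i,$$
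which contradicts \eqref{bad2}.
\end{proof}

\begin{remark}
For groups with one member, the proof of Lemma \ref{lem3} shows that every summand of $\xi_1,\cdots,\xi_j$ is unchanged. It remains valid when each $\xi_j$ in \eqref{enc}--\eqref{dec} is replaced by the vector of its $v$ summands. So the lower bound of Theorem \ref{th2} holds even if every subsystem hears every other one separately. Under the hypotheses of that theorem, a complete network is no better than averaging.
\end{remark}

\section{Stabilization and Coordination of Infinite Horizon Case}
\subsection{Problem Formulation}

We now impose \eqref{con} for all $k\geq0$ with a constant gain $\bar F$, and use the cost
$$J=\sum_{i=1}^v\sum_{k=0}^\infty[(x_k^i)'Q_ix_k^i+(u_k^i)'R_iu_k^i].$$

\begin{assumption}\label{as3}
For every $i$, $Q_i\geq0$, $R_i>0$, $(A_i,B_i)$ is stabilizable and $(A_i,Q_i^{1/2})$ is detectable.
\end{assumption}

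We use the following standard facts about the algebraic Riccati equation (ARE) of a detectable LQ problem \cite{lr}. A positive semidefinite solution exists if the plant is stabilizable. Such a solution is unique, gives the optimal cost, and yields a stabilizing gain. Let $P^i,K^i,\Upsilon^i$ be the corresponding stationary solution of \eqref{ric}, and define the corrections with these matrices. The system and the constraint become
\begin{align}\label{stack}
x_{k+1}=\mathcal{A}x_k+\mathcal{B}w_k,\qquad\mathcal{C}x_k+\mathcal{D}w_k=0.
\end{align}
Here $\mathcal{A}=\diag(A_i+B_iK^i)$ is stable and $\mathcal{B}=\diag(B_i(\Upsilon^i)^{-1/2})$. The block rows $\mathcal{C}$ and $\mathcal{D}$ have the blocks $\mu_i(K^i-\bar F)$ and $\mu_i(\Upsilon^i)^{-1/2}$.

\begin{lemma}\label{lem4}
Under Assumption \ref{as3}, $J<\infty$ if and only if $w\in\ell^2$. In that case $x_k\to0$ and $J=\sum_i(x_0^i)'P^ix_0^i+\|w\|^2$. The maps $\mathcal{O}:\mathbb{R}^{vn}\to\ell^2$ and $\mathcal{G}:\ell^2\to\ell^2$ of \eqref{yg} are bounded.
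\end{lemma}

\begin{proof}
Stability of $\mathcal{A}$ gives the last assertion. It also shows that $w\in\ell^2$ implies $x,u\in\ell^2$, hence $J<\infty$. Conversely, if $J<\infty$, then $u^i$ and $Q_i^{1/2}x^i$ are square summable. Detectability gives $x^i\in\ell^2$, so $w\in\ell^2$. The identity is the limit of \eqref{sq} with $P_{N+1}^i=P^i$.
\end{proof}

All notions of Section II now keep their meaning, with $\mathcal{H}=\ell^2$. The number $p\leq vn$ is the rank of the observability matrix of $(\mathcal{A},\mathcal{C})$. With $q$ types, Assumption \ref{as2} holds if each type has more than $qn$ members.

\begin{definition}
The constrained system is \emph{stabilizable} if, for every $x_0$, some input sequence satisfies \eqref{con} and $J<\infty$.
\end{definition}

\begin{problem}\label{pr2}
Decide when the constrained system is stabilizable, and solve Problem \ref{pr1} for the cost $J$.
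\end{problem}

\subsection{Solution to Problem \ref{pr2}}

Let the columns of $Z$ be an orthonormal basis of $\ker\mathcal{D}$. The solutions of the constraint in \eqref{stack} are $w_k=-\mathcal{D}^\dagger\mathcal{C}x_k+Z\nu_k$. With the free input $\nu_k$, minimizing $\|w\|^2$ is an LQ problem with unit input weight and data
$$\hat A=\mathcal{A}-\mathcal{B}\mathcal{D}^\dagger\mathcal{C},\quad\hat B=\mathcal{B}Z,\quad\hat Q=\mathcal{C}'(\mathcal{D}\mathcal{D}')^{-1}\mathcal{C}.$$
It is detectable because $\mathcal{A}$ is stable. Its ARE is
\begin{align}\label{are}
\mathcal{P}=\hat Q+\hat A'\mathcal{P}\hat A-\hat A'\mathcal{P}\hat B(I+\hat B'\mathcal{P}\hat B)^{-1}\hat B'\mathcal{P}\hat A .
\end{align}

\begin{theorem}\label{th3}
Under Assumption \ref{as3}, these four statements are equivalent:

1) The constrained system is stabilizable;

2) There are no $\lambda\in\mathbb{C}$ with $|\lambda|\geq1$, nonzero $\eta\in\mathbb{C}^m$ and $z_1,\cdots,z_v\in\mathbb{C}^n$ such that, for every $i$,
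\begin{align}\label{mode}
z_i^H(A_i+B_i\bar F)=\lambda z_i^H,\qquad z_i^HB_i=\eta^H;
\end{align}

3) The ARE \eqref{are} has a solution $\mathcal{P}\geq0$;

4) Some linear time-invariant controller, in which the subsystems share only the $m$ averages $\mathcal{C}x_k$ at each step, enforces \eqref{con} and makes the closed loop exponentially stable.

When they hold, $V^*(\mathcal{O}x_0)=x_0'\mathcal{P}x_0$.
\end{theorem}

\begin{proof}
`1) $\Rightarrow$ 2)': If \eqref{mode} and \eqref{con} hold, the scalar $\sum_i\mu_iz_i^Hx_k^i$ is multiplied by $\lambda$ at each step. It is nonzero for some $x_0$, and then $x_k$ cannot tend to zero. By Lemma \ref{lem4}, $J=\infty$.

`2) $\Rightarrow$ 3)': Regard $a^i=u^i-\bar Fx^i$ as the inputs, restricted to the subspace $\sum_i\mu_ia^i=0$. Suppose this system is not stabilizable. By the Hautus test, $\diag(A_i+B_i\bar F)$ has a left eigenvector $(\mu_1z_1^H,\cdots,\mu_vz_v^H)$ with $|\lambda|\geq1$ such that $\sum_i\mu_iz_i^HB_ia^i=0$ on that subspace. Then all $z_i^HB_i$ equal one row $\eta^H$. It is nonzero since each $(A_i,B_i)$ is stabilizable, which contradicts 2). Hence a stabilizing feedback satisfying \eqref{con} exists. So $(\hat A,\hat B)$ is stabilizable, and 3) follows.

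`3) $\Rightarrow$ 4)': The ARE gives $V^*(\mathcal{O}x_0)=x_0'\mathcal{P}x_0$, and a gain $\mathcal{K}$ such that $\mathcal{C}+\mathcal{D}\mathcal{K}=0$ and $\mathcal{A}+\mathcal{B}\mathcal{K}$ is stable. Choose $X>0$ with $\mathcal{A}'X\mathcal{A}<X$. Let $\Pi$ be the $X$-orthogonal projector onto $\ker\mathcal{C}$, and write $I-\Pi=L\mathcal{C}$. Starting from $\chi_0=0$, every subsystem computes
\begin{align}\label{obs}
\hat x_k=\Pi\chi_k+L\mathcal{C}x_k,\quad\chi_{k+1}=(\mathcal{A}+\mathcal{B}\mathcal{K})\hat x_k,
\end{align}
and applies its block of $w_k=\mathcal{K}\hat x_k$. We regard $\chi_k$ as one common controller state. With $e_k=x_k-\chi_k$ we have $x_k-\hat x_k=\Pi e_k$, so $\mathcal{C}x_k+\mathcal{D}w_k=\mathcal{C}\Pi e_k=0$. Furthermore,
$$e_{k+1}=\mathcal{A}\Pi e_k,\quad x_{k+1}=(\mathcal{A}+\mathcal{B}\mathcal{K})x_k-\mathcal{B}\mathcal{K}\Pi e_k .$$
Since $\mathcal{A}\Pi$ is a strict contraction in the norm defined by $X$, this system is exponentially stable.

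`4) $\Rightarrow$ 1)' is immediate.
\end{proof}

\begin{remark}
For identical subsystems, 2) says that $A+B\bar F$ is stable, which is the condition of \cite{qzj}. In general, an unstable mode is an obstruction only if all subsystems share it, with a common input direction.
\end{remark}

Suppose that the system is stabilizable. Let $\rho_t\leq mt$ be the rank of the matrix with block rows $\mathcal{C}\mathcal{A}^k$, $0\leq k<t$, where $\rho_0=0$. Let the columns of $Y_t$ be a basis of the intersection of its kernel with $\range\mathcal{P}$. For $\rho_t<p$, put
$$M_t=(Y_t'\mathcal{P}Y_t)^{-1}Y_t'(\mathcal{A}^t)'\mathcal{P}\mathcal{A}^tY_t .$$

\begin{theorem}\label{th4}
Let Assumption \ref{as3} hold, and let the constrained system be stabilizable.

1) The conclusions of Theorem \ref{th1} hold for the infinite horizon and every schedule. Every protocol that guarantees a form $W$ drives $x_k$ to zero.

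2) Let Assumption \ref{as2} hold, and let $s_k^i=r(k+1)$ with $r\geq m$. The least coordination ratio is finite, is attained by a linear protocol, and equals
\begin{align}\label{inf1}
\max_{t:\ 0\leq rt<p}\lambda_{rt+1-\rho_t}(M_t).
\end{align}

3) Let the subsystems have identical models and costs, with $P>0$, $v\geq n+1$ and $s_k^i=s_k$. Put $A_F=A+B\bar F$, and let $\bar P$ solve
$$\bar P=A_F'\bar PA_F+(\bar F-K)'\Upsilon(\bar F-K).$$
The least total ratio is attained by a protocol \eqref{opt2} and equals
\begin{align}\label{inf2}
1+\sup_{t\geq0}\lambda_{s_t+1}\big(P^{-1}[\bar P-(A_F^{t+1})'\bar PA_F^{t+1}]\big).
\end{align}
\end{theorem}

\begin{proof}
1) By Lemma \ref{lem4}, the subspaces \eqref{mj} are closed in $\mathcal{Y}\times\ell^2$. Lemmas \ref{lem2} and \ref{lem3} and the proof of Theorem \ref{th1} make no use of the horizon. Convergence follows from $w\in\ell^2$.

2) Since $\ker\mathcal{P}=\ker\mathcal{O}$, the map $\mathcal{O}$ identifies $\range\mathcal{P}$ with $\mathcal{Y}$. Put $t=\lfloor j/r\rfloor$. In $\mathcal{M}_j$ the corrections must vanish precisely at the times $k<t$. Hence $V_j(\mathcal{O}x_0)$ is finite exactly when $\mathcal{C}\mathcal{A}^kx_0=0$ for $k<t$, and it then equals $(\mathcal{A}^tx_0)'\mathcal{P}\mathcal{A}^tx_0$. By Lemma \ref{lem2}, $d_j(\gamma V^*)$ is $\rho_t$ plus the number of eigenvalues of $M_t$ above $\gamma$. For a given $t$, the strongest of the conditions $d_j\leq j$ is the one with $j=rt$. This gives \eqref{inf1}.

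3) The matrix $A_F$ is stable by Theorem \ref{th3}. The bracket in \eqref{inf2} is $\Theta_t$, which increases to $\bar P$. Repeat the proof of Theorem \ref{th2}, with $\bar P$ in place of $\Theta_N$ and with $\varepsilon^*$ the supremum in \eqref{inf2}. The only new case is that $s_k\leq j$ for all $k$. Then $V_j(z)=z'\bar Pz$, and
$$\lambda_{j+1}(P^{-1}\bar P)=\lim_{t\to\infty}\lambda_{j+1}(P^{-1}\Theta_t)\leq\varepsilon^*,$$
so again $d_j(W)\leq j$.
\end{proof}

\begin{remark}
The optimal protocols are designed for the noise-free system, but $m$ further undelayed averages per step protect them against additive disturbances. Each subsystem simulates its nominal trajectory. The controller \eqref{obs} is applied to the deviation from that trajectory, and its correction is added to the nominal one. The identity $\mathcal{C}\Pi=0$ keeps the constraint exact, and the stable system in the proof of Theorem \ref{th3} maps bounded disturbances to bounded deviations. The nominal cost is unchanged. We do not claim that this disturbance response is optimal.
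\end{remark}

The controllers of \cite{mm,qzj} are constant diagonal-plus-low-rank gains. The last theorem shows that, for non-identical subsystems, such gains cannot replace the protocol \eqref{opt}.

\begin{theorem}\label{th5}
For every $v\geq2$ and $\varepsilon>0$ there is a stabilizable system with $m=1$ and $n=v-1$, satisfying Assumption \ref{as3}, with the following properties.

1) A linear protocol with one average per step has coordination ratio at most $1+\varepsilon$.

2) For every $r\geq1$, every admissible law $u_k=(K_d+K_c)x_k$ with $K_d$ block diagonal and $\mathrm{rank}\,K_c\leq r$ has coordination ratio at least $(v-1)/((1+\varepsilon)r)$.
\end{theorem}

\begin{proof}
Let $\mathbf{e}_1,\cdots,\mathbf{e}_n$ be the standard basis. Let every $A_i$ be the shift with $A_i\mathbf{e}_1=0$ and $A_i\mathbf{e}_{l+1}=\mathbf{e}_l$. Take $Q_i=0$, $R_i=1$ and $\bar F=-\mathbf{e}_1'$. Then $P^i=0$, $K^i=0$ and $w=u$. Writing sequences as power series in $\zeta$, the constraint reads
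\begin{align}\label{poly}
y(\zeta)+\sum_{i=1}^vg_i(\zeta)u^i(\zeta)=0.
\end{align}
Here $y$ is the polynomial of degree below $n$ with coefficient vector $\bar x_0$, and $g_i(\zeta)=\mu_i(1+\sum_{l=1}^n\mathbf{e}_l'B_i\zeta^l)$. Thus $g_i$ can be any real polynomial of degree at most $n$ with $g_i(0)\neq0$.

Define $a>1$ by $a^{2n}=1+\varepsilon$. Take an orthogonal $n\times n$ matrix $U$ with no zero in its first row. For a number $\delta>0$ to be fixed below, choose
\begin{align*}
[g_1,\cdots,g_n]&=\delta\,[1,a\zeta,\cdots,(a\zeta)^{n-1}]\,U,\\
g_v&=1-(a\zeta)^n .
\end{align*}
Put $h_k=\delta U[u_k^1,\cdots,u_k^n]'$, so that $\delta^2\|w\|^2=\|h\|^2+\delta^2\|u^v\|^2$.

Let $\Sigma$ be the cyclic shift, with $\Sigma\mathbf{e}_l=\mathbf{e}_{l+1}$ and $\Sigma\mathbf{e}_n=\mathbf{e}_1$. For $f\in\ell^2$, write $[f]=f(\Sigma/a)\mathbf{e}_1$. The eigenvalues of $\Sigma/a$ are the $n$ zeros of $g_v$, which are simple and lie in the open unit disc, and $\mathbf{e}_1$ is a cyclic vector. Hence $[f]=0$ if and only if $f$ vanishes at these zeros, that is, if and only if $f\in g_v\ell^2$. Given $h\in\ell^2$, equation \eqref{poly} therefore has a solution $u^v\in\ell^2$ exactly when
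\begin{align}\label{fold}
[y]+\sum_{k\geq0}a^{-k}\Sigma^kh_k=0 .
\end{align}

Let $\kappa=\sum_{k\geq0}a^{-2k}$. The least value of $\|h\|^2$ under \eqref{fold} is $\|[y]\|^2/\kappa$. The corresponding $u^v$ is linear in $y$ and independent of $\delta$. In particular, the system is stabilizable. Since $y\mapsto[y]$ is a bijection from $\mathcal{Y}$ to $\mathbb{R}^n$, we can fix $\delta$ so small that
\begin{align}\label{two}
\|[y]\|^2\leq\kappa\delta^2V^*(y)\leq a^2\|[y]\|^2\quad\text{for all }y\in\mathcal{Y}.
\end{align}

To prove 1), let $s_k^i=k+1$ and $j<n$. The polynomials $y=\zeta^j\tilde y$ form a subspace of codimension $j$ in $\mathcal{Y}$. On it, $V_j(y)=V^*(\tilde y)$ and $\|[\tilde y]\|=a^j\|[y]\|$. By \eqref{two},
$$V_j(y)\leq a^{2j+2}V^*(y)\leq(1+\varepsilon)V^*(y).$$
Hence $d_j((1+\varepsilon)V^*)\leq j$. Part 1) of Theorem \ref{th4} supplies the protocol, since this direction does not need Assumption \ref{as2}.

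To prove 2), we may assume that the ratio is finite. Then $u_0=0$ whenever $\bar x_0=0$, so $K_d+K_c=\bar K[\mu_1I,\cdots,\mu_vI]$ for some $\bar K\in\mathbb{R}^{v\times n}$. The first $n$ rows of the last block column contain no entry of $K_d$. Hence the first $n$ rows of $\bar K$ have rank at most $r$. All vectors $h_k$, for all initial states, thus lie in one subspace of dimension at most $r$.

Let $\Pi_0$ be the orthogonal projector onto that subspace, and put $\Gamma=\sum_{k\geq0}a^{-2k}\Sigma^k\Pi_0(\Sigma^k)'$. The trace of $\Gamma$ is at most $\kappa r$, so $z'\Gamma z\leq\kappa r/n$ for some unit vector $z$. Choose $x_0$ with $[y]=z$. Multiplying \eqref{fold} by $z'$ and using the Cauchy--Schwarz inequality gives $1\leq(z'\Gamma z)\|h\|^2$. Therefore $\kappa\delta^2\|w\|^2\geq n/r$, whereas $\kappa\delta^2V^*(y)\leq1+\varepsilon$ by \eqref{two}.
\end{proof}

\section{Numerical Examples}

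The first example has $v=12$ scalar subsystems, four of each of the types
$$(A_i,B_i)=(4,\tfrac12),\quad(-4,\tfrac12),\quad(0,-1).$$
Let $N=2$, $\mu_i=R_i=1$, $Q_i=P_3^i=0$ and $\bar F_k=-1$. Then $K_k^i=0$ and $\mathcal{O}_i=[1,A_i,A_i^2]'$. So $p=3$, and Assumption \ref{as2} holds with one subsystem of each type in each group. The columns of $\mathcal{G}$ are $[1,B_i,A_iB_i]'$, $[0,1,B_i]'$ and $[0,0,1]'$. The Gramians of the times $k\geq0$, $k\geq1$ and $k=2$ are, respectively,
$$\diag(12,18,50),\quad\diag(0,12,18),\quad\diag(0,0,12).$$
For common schedules, \eqref{formula} gives the following optimal coordination ratios.
\begin{center}
\begin{tabular}{c|c}
$(s_0,s_1,s_2)$ & $\gamma^*$\\ \hline
$(1,2,3)$ & $25/6$\\
$(2,2,3)$ & $25/6$\\
$(1,3,3)$ & $25/9$\\
$(2,3,3)$ & $3/2$\\
$(3,3,3)$ & $1$
\end{tabular}
\end{center}
The second row shows that advancing the second average alone gains nothing. In the fourth row, write $y=[y_0,y_1,y_2]'$. An optimal protocol broadcasts $y_0$ and $y_2$ at time $0$, and postpones $y_1$ to time $1$. Its coordination cost is $y_0^2/12+y_1^2/12+y_2^2/50$. Thus a more distant violation can be the more urgent one to announce.

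The second example is that of \cite{qzj}, with $A=2$, $B=Q=R=1$, $\bar F=-1.5$ and $v=5$. Here $P=2+\sqrt5$, $\bar P=7/3-\sqrt5$ and $A_F=1/2$. If the first average arrives at time $\tau$, then \eqref{inf2} gives the optimal total ratio
$$1+(1-4^{-\tau})\bar P/P .$$
It equals $1$ for $\tau=0$, in agreement with \cite{qzj}. It is about $1.0172$ for $\tau=1$ and $1.0215$ for $\tau=2$, and it tends to about $1.0230$. No nonlinear protocol with continuous encoders does better.

\section{Conclusions}

For noise-free systems with a constrained average, we have found the exact worst-case cost of a prescribed schedule of averages, among all protocols with continuous encoders. The result covers the coordination cost of non-identical subsystems under Assumption \ref{as2}, and the total cost of identical subsystems under the hypotheses of Theorem \ref{th2}. In both cases the optimum is given by an eigenvalue and is attained by a linear protocol. The same holds on the infinite horizon under Assumption \ref{as3} and the stabilization condition of Theorem \ref{th3}. Three questions are not settled here: the total ratio of non-identical subsystems, populations that fail Assumption \ref{as2}, and optimality under persistent disturbances.

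\end{document}
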